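# Blackbox Optimization under Persistent Corruption: Optimal Breakdown Point, Accuracy and Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust blackbox optimization is known to survive corruption of 23% of each batch of evaluations, provided the objective is smooth and this bound keeps holding as the perturbations shrink to zero. A simulator that is wrong on a fixed set of policies violates the second condition. We study a blackbox that is arbitrarily and persistently wrong on an unknown set, assuming only that this set has Gaussian mass at most $\rho$ around every point at a single scale $\sigma$.

For every fixed $\rho<1/2$, we maximize any $L$-Lipschitz concave function on a domain of diameter $B$ to any accuracy $\epsilon\gtrsim L\sigma\sqrt d$ with $\widetilde O(d(LB/\epsilon)^2)$ evaluations. The threshold $1/2$ and the accuracy are optimal. In high dimension the number of evaluations is optimal up to logarithms even without corruption. This algorithm uses exponential computation. We also reach the same accuracy in quasi-polynomial time, and nearly optimal accuracy for smooth objectives in polynomial time.

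## 1 Introduction

Evolution strategies treat a simulator as a blackbox and search for a policy by solving
$$\max_{\theta\in\Theta}F(\theta),\qquad \Theta\subset\mathbb R^d,$$
from evaluations at Gaussian perturbations of the current iterate. Choromanski et al. [1] made this procedure robust by recovering gradients with LP decoding [2]. For smooth concave $F$, their method converges when up to 23% of every batch is corrupted. The analysis sends the perturbation scale to zero and needs the corruption bound at every scale.

That hypothesis suits transient faults. An inaccurate simulator, however, is wrong at the same policies every time. Repeating an evaluation is then useless. Shrinking the perturbations is harmful: by the Lebesgue density theorem, nearly all small perturbations of a typical faulty policy are faulty. We therefore assume the bound at one scale only.

**Definition 1 (persistent corruption).** A Borel function $\widetilde F$ is a *$(\rho,\sigma)$-corruption* of $F$ if the set $S=\{\widetilde F\ne F\}$ satisfies
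$$\mathbb P_{g\sim\mathcal N(0,I_d)}[\theta+\sigma g\in S]\le\rho\qquad\text{for all }\theta\in\mathbb R^d .$$

The set $S$ may fill 49% of space, and it may contain a ball of radius of order $r\approx\sigma\sqrt d$ around the optimum. Hiding that ball forces an error of order $Lr$, or $\lambda r^2$ if $F$ is $\lambda$-smooth. We show that, up to constant factors, the adversary can do no more damage than this.

Existing methods fall short of this bound.

- Robust gradient estimation at scale $\sigma$ [1, 3, 4] leaves a bias of order $L$, or at best $\lambda\sigma$ for smooth $F$. In the final guarantee this bias is multiplied by the diameter $B$.
- Local medians give a function within $O(L\sigma)$ of a concave one, which can be passed to an optimizer for approximately concave functions [5, 6]. The resulting error is of order $\min\{L\sqrt{rB},\,Lr\sqrt d\}$. Up to logarithms, no such optimizer can guarantee more with polynomially many queries [6, 7].
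- The closest model is that of De, Khanna, Li and Nikpey [8]. Their outliers are also persistent, but have bounded total volume, and their objective is smooth and strongly convex.

We first turn corrupted values into tangent planes that are slightly inexact most of the time and arbitrary otherwise. We then show how to optimize with such planes at the rate of the subgradient method, which is our main technical contribution. Section 4 states the resulting guarantees and matching lower bounds.

## 2 A Cutting-Plane Perspective on Corrupted Evaluations

Throughout, $f=-F$ is convex and $L$-Lipschitz on $\mathbb R^d$, and $\Theta$ is compact and convex with diameter at most $B$. The blackbox may be queried anywhere in $\mathbb R^d$, and the parameters are known. For $\rho<1/2$ put
$$\gamma=\tfrac12-\rho,\qquad r=\sigma\Big(\sqrt d+\sqrt{2\ln(8/\gamma)}\Big),$$
so that $\mathbb P[\sigma\|g\|>r]\le\gamma/8$.

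### 2.1 Decoding tangent planes

We jump to a random point at scale $\sigma$ and decode $f$ on a tiny cube there. That cube may be mostly corrupted, so we compute a list of candidates and let one fresh evaluation choose among them.

**Lemma 1.** *For any $y\in\mathbb R^d$ and $\eta>0$, there is a procedure that draws $x=y+\sigma g$, makes $O(\gamma^{-2}d\log(d/\gamma))$ evaluations, and returns $(v,a)$ such that*
$$|v-f(x)|\le\eta\quad\text{and}\quad\|a-\nabla f(x)\|\le\eta$$
*with probability at least $\frac12+\frac{5\gamma}8$. For fixed $\gamma$ it runs in time polynomial in $d$.*

A tangent plane at $x$ lies below $f$ and is nearly tight at $y$. This suggests the following oracle, which combines inexact first-order information [9] with outliers.

**Definition 2 (cut oracle).** A *cut* is an affine function $\ell$ with $\|\nabla\ell\|\le L$. It is *correct at $y$* if $\ell\le f$ on $\Theta$ and $\ell(y)\ge f(y)-\delta$. Given $y\in\Theta$, a *$(\delta,\gamma)$-cut oracle* returns a cut that, conditionally on the past, is correct at $y$ with probability at least $\frac12+\gamma$.

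### 2.2 Bags and tests

The first time we visit a point $y$, we call the oracle there an odd number $n$ of times and store the answers as the *bag* at $y$. A bag is *sound* if most of its cuts are correct. This fails with conditional probability at most $e^{-2\gamma^2n}$.

Let $\hat f(y)$ be the median of $\ell(y)$ over the bag. Let $\mathcal C(y)$ be the multiset of its cuts with $\ell(y)\ge\hat f(y)-\delta$. An arbitrary cut $\ell$ *passes at $y$* if $\ell(y)\le\hat f(y)+\delta$. For a sound bag:

- **(B1)** $f(y)-\delta\le\hat f(y)\le f(y)$.
- **(B2)** $\mathcal C(y)$ contains every correct cut of the bag.
- **(B3)** Every cut that lies below $f$ on $\Theta$ passes at $y$.

A single bag does not yield a reliable gradient. Suppose the bag at the origin contains each of the linear functions $\ell_j(x)=x_j-\frac1d\sum_ix_i$ equally often. They average to zero, so the origin looks optimal. Yet if just one of them, $\ell_j$, is false, the objective may be $\max_{i\ne j}\ell_i$, which decreases along $e_j$. To find out, we must move to a point where $\ell_j$ would dominate.

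## 3 Searching for Points Where the Cuts Agree

Fix a target level, and subtract it from $f$ and from all oracle answers so that it becomes $0$. We keep a finite set $V$ of candidates that might satisfy $f\le0$, and a distribution $\nu$ on $V$. A candidate can be discarded when most cuts of a sound bag are positive there. We need a bag whose cuts are positive at the *same* candidates.

### 3.1 A power iteration on cuts

Assume $\delta\le LB/10$, and set
$$\Lambda=\ln\frac{3LB}{4\delta}>2,\qquad p=1+\frac1\Lambda,\qquad\varphi(s)=(s-4\delta)_+^p .$$
For a cut $\ell$, define its size and, if the size is positive, its test point:
$$N(\ell)=\mathbb E_{z\sim\nu}\,\varphi(\ell(z)),\qquad y(\ell)=\frac{\mathbb E_\nu[\varphi'(\ell(z))\,z]}{\mathbb E_\nu\,\varphi'(\ell(z))}\in\Theta .$$
The functional $R$ used below is defined in Section 3.2.

> **Algorithm 1: deciding one level**
>
> Let $V\subset\Theta$ be a finite $(\delta/L)$-net of $\Theta$. While $V\neq\emptyset$:
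>
> 1. Let $\nu$ minimize $R$ among distributions on $V$.
> 2. Let $\ell$ be the constant $8\delta$. If $\ell$ does not pass at $y(\ell)$, return $y(\ell)$.
> 3. Call $\ell'\in\mathcal C(y(\ell))$ *large* if $N(\ell')>(1+\frac1{4\Lambda})N(\ell)$. If some large $\ell'$ passes at $y(\ell')$, set $\ell\leftarrow\ell'$ and repeat this step.
> 4. Let $\mathcal A$ consist of the cuts in $\mathcal C(y(\ell))$ that are not large. Let $u(z)$ be the $\lceil|\mathcal A|/2\rceil$-th smallest of their values at $z$.
> 5. Set $V\leftarrow\{z\in V:u(z)\le0\}$.
>
> Return "empty".

**Lemma 2.** *Suppose all bags are sound and $f\le2LB+\delta$ on $\Theta$. Then in each round Step 3 is repeated $O(\Lambda^2)$ times, $u\le f$ on $\Theta$, and*
$$\mathbb E_\nu\,u_+\ \ge\ \Delta:=\frac{\delta}{3\Lambda}.$$

*Proof.* The current cut $\ell$ always passes at $y(\ell)$, so $\ell\le3LB+2\delta$ on $\Theta$. Its size starts at $(4\delta)^p$ and only increases. Hence
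$$(4\delta)^p\le N(\ell)\le(3LB)^p,\qquad\varphi'(\ell)\le p(3LB)^{p-1}=pe(4\delta)^{p-1}\ \text{ on }\Theta. \tag{1}$$
This bounds the number of repetitions.

When Step 3 ends, every large cut has failed a test and is therefore incorrect by (B3). By (B2), correct cuts form a strict majority of $\mathcal A$. At any $z\in\Theta$, at least half of the cuts in $\mathcal A$ have value at least $u(z)$. One of them is correct, so $u(z)\le f(z)$.

Write $y=y(\ell)$ and $W=\mathbb E_\nu\varphi'(\ell)$, and let
$$D(s',s)=\varphi(s')-\varphi(s)-\varphi'(s)(s'-s)\ge0 .$$
Every $\ell'\in\mathcal A$ satisfies $\ell'(y)\ge\hat f(y)-\delta\ge\ell(y)-2\delta$. Since $\ell'-\ell$ is affine, the definition of $y$ gives
$$\mathbb E_\nu D(\ell',\ell)=N(\ell')-N(\ell)-W\big(\ell'(y)-\ell(y)\big)\le\frac{N(\ell)}{4\Lambda}+2\delta W. \tag{2}$$
On the other hand, $\varphi\ge0$ implies
$$D(s',s)\ge s\varphi'(s)-\varphi(s)-\varphi'(s)s'=4\delta\varphi'(s)+\frac{\varphi(s)}\Lambda-\varphi'(s)s'.$$
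At each $z$, at least half of the cuts in $\mathcal A$ have value at most $u_+(z)$. Using $D\ge0$ for the others, we get pointwise
$$\frac1{|\mathcal A|}\sum_{\ell'\in\mathcal A}D(\ell',\ell)\ge\frac12\Big(4\delta\varphi'(\ell)+\frac{\varphi(\ell)}\Lambda-\varphi'(\ell)u_+\Big).$$
Integrate against $\nu$ and compare with (2). The terms $2\delta W$ cancel, leaving $\mathbb E_\nu[\varphi'(\ell)u_+]\ge N(\ell)/(2\Lambda)$. By (1), $\mathbb E_\nu u_+\ge2\delta/(pe\Lambda)\ge\Delta$. ∎

### 3.2 Weighting candidates by multiscale entropy

With uniform weights, the natural bound on the number of rounds involves $\log|V|$, which grows with $d$. To remove this factor, translate so that $0\in\Theta$ and set
$$\kappa=\sqrt{2\ln(2n)},\qquad J=\lceil\log_2(4\kappa LB/\Delta)\rceil,\qquad s_j=2^{-j}B,\qquad\pi_j=\mathcal N(0,s_j^2I).$$
Define
$$R(\nu)=\sum_{j=0}^Js_j^2\,\mathrm{KL}(\nu*\pi_j\,\|\,\pi_j).$$
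This regularizer is in the spirit of chaining in online learning [10] and of multilevel entropic regularization [11].

**Lemma 3.** *Under the assumptions of Lemma 2, Algorithm 1 stops within $1+12(J+1)^2\kappa^2(LB/\Delta)^2$ rounds.*

## 4 Provably Optimal Robustness

Lemmas 2 and 3 show that outliers amplify the inexactness of an oracle by only a constant factor. All remaining proofs are in the Appendix.

**Theorem 1.** *Let $\delta\le LB/10$. Given a $(\delta,\gamma)$-cut oracle, one can find $\hat y\in\Theta$ with $f(\hat y)\le\min_\Theta f+10\delta$, with probability at least $1-\beta$, using*
$$\gamma^{-4}\Big(\frac{LB}\delta\Big)^2\operatorname{polylog}\frac{LB}{\delta\gamma\beta}$$
*calls. Neither bound depends on $d$.*

Together with Lemma 1 this gives our main result. We set $\lambda=\infty$ if $F$ is not smooth.

**Theorem 2.** *Let $F$ be concave, $L$-Lipschitz and $\lambda$-smooth, let $\rho<1/2$, and let*
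$$\min\{40Lr,\ 10\lambda r^2\}\le\epsilon\le LB.$$
*Given any $(\rho,\sigma)$-corruption of $F$, one can find $\hat\theta\in\Theta$ with $\max_\Theta F-F(\hat\theta)\le\epsilon$, with probability at least $1-\beta$, using*
$$\gamma^{-6}\,d\,\Big(\frac{LB}\epsilon\Big)^2\operatorname{polylog}\frac{dLB}{\epsilon\gamma\beta}$$
*evaluations.*

Even with exact values, randomized optimization of Lipschitz convex functions on a ball needs $d\min\{d,(LB/\epsilon)^2\}$ evaluations, up to a logarithm [12]. For fixed $\rho$, Theorem 2 matches this up to logarithms when $d\ge(LB/\epsilon)^2$. Its accuracy and its corruption threshold are optimal in every dimension.

**Theorem 3.** *Let $\Theta$ be a ball of diameter $B$, and consider any algorithm, with no limit on its evaluations. For some concave, $L$-Lipschitz, $\lambda$-smooth $F$ and some $(\rho,\sigma)$-corruption of $F$, with probability at least $1/2$ the error is at least*

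*(a) $c\min\{Lr_0,\lambda r_0^2\}$, where $r_0=\min\{\rho^{1/d}\sigma\sqrt{d/e},\,B/2\}$ and $c>0$ is universal;*

*(b) $LB/2$, if $\rho>1/2$.*

Algorithm 1 stores an exponentially large net. Two other algorithms use more evaluations and much less computation. Time counts evaluations, real arithmetic operations and projections onto $\Theta$.

**Theorem 4.** *Fix $\rho<1/2$ and $\beta>0$, and let $F$ be as in Theorem 2.*

*(a) The accuracy of Theorem 2 can be reached in time $\operatorname{poly}(d)\cdot(2LB/\epsilon)^{O(\log(2LB/\epsilon))}$.*

*(b) There is a universal $C$ such that any accuracy $\epsilon\le LB$ with*
$$\epsilon\ge C\gamma^{-1}\lambda\sigma^2d\,\log(2dLB/\epsilon)$$
*can be reached, with probability at least $1-\beta$, in time $\operatorname{poly}(d,LB/\epsilon)$.*

Part (b) covers the smooth objectives studied in [1], and is within a logarithmic factor of Theorem 3(a).

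## 5 Conclusion

A concave objective can be optimized through a blackbox that is persistently wrong on almost half of every Gaussian neighborhood. The error is, up to constants, what the adversary could force by hiding one ball around the optimum. For Lipschitz objectives in high dimension, the corruption costs only logarithmic factors in evaluations. We leave open whether optimal accuracy is attainable in polynomial time without smoothness, and the optimal number of evaluations for smooth objectives or when $d\ll(LB/\epsilon)^2$.

## 6 Appendix

### 6.1 Definitions

A function is *$\lambda$-smooth* if its gradient is $\lambda$-Lipschitz. We write $P_sw(x)=\mathbb E\,w(x+sg)$ and $f_\sigma=P_\sigma f$. The function $f_\sigma$ is convex, $L$-Lipschitz and $(L/\sigma)$-smooth, and $f\le f_\sigma\le f+\lambda\sigma^2d/2$. Matrix norms are operator norms, and $v^{\otimes2}=vv^\top$.

### 6.2 Proof of Lemma 1

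We combine the near-linearity of convex functions on small random cubes [13] with real-valued versions of local list decoding [14, 15].

**Flatness.** Let $\zeta>0$ be chosen later, and let $h=\min\{1,\gamma\zeta\sigma/(4d^3L)\}$. Almost surely $f$ is differentiable at $x$. The function $E(w)=f(x+w)-f(x)-\langle\nabla f(x),w\rangle$ is convex and nonnegative. The cube $[0,h]^d$ lies in the convex hull of $0$ and the points $dh\,e_i$, so $E\le\sum_iE(dh\,e_i)$ on it. By the smoothness of $f_\sigma$, this sum has expectation at most $d^3h^2L/(2\sigma)$. Hence $E\le h\zeta$ on the cube with probability at least $1-\gamma/8$. Fix an $x$ for which this holds.

For $u\in[0,1]^d$ put
$$Y(u)=-\widetilde F(x+hu)/h,\qquad Z(u)=f(x)/h+\langle\nabla f(x),u\rangle.$$
Call $u$ *clean* if $x+hu\notin S$. At clean points $|Y-Z|\le\zeta$. Let $\alpha(x)$ be the volume of the clean set. Definition 1 and Fubini's theorem give $\mathbb E\,\alpha(x)\ge1-\rho$, where the expectation is over all $x$.

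We will recover $Z$ with conditional probability at least $\alpha-\gamma/4$. The overall success probability is then at least $1-\rho-3\gamma/8$, as claimed. We may assume $\alpha\ge\gamma/4$.

**Selection.** Let $H$ be affine on $[0,1]^k$ and let $u$ be uniform. Then
$$\mathbb P[|H(u)|\le s]\le4ks/\|H\|_\infty.$$
Indeed, we may assume that $\|H\|_\infty>2s$ and that $|H|\le s$ somewhere. Some partial derivative then has magnitude at least $\|H\|_\infty/(2k)$, and we integrate over that coordinate first.

Given a list of $Q$ affine functions and an independent uniform $u$, *select* the function whose value at $u$ is closest to $Y(u)$. Suppose some member is uniformly within $\zeta'\ge\zeta$ of $Z$. If $u$ is clean, the selected member is within $3\zeta'$ of $Z$ at $u$. A union bound over the list gives, for any $q>0$,
$$\mathbb P\big[u\text{ is clean and }\|\text{selected}-Z\|_\infty>12kQ\zeta'/q\big]\le q. \tag{3}$$

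**One slope.** Let $m=\lceil128/\gamma\rceil$. Given a uniform base point $u$ and a coordinate $i$, evaluate $Y$ at $m$ uniform points of the chord through $u$ in direction $e_i$. List the affine functions on the chord that interpolate pairs of these points, and select among them using $u$.

Conditionally on the chord, the $m+1$ points are independent and uniform. By exchangeability, the probability that $u$ is clean while fewer than two of the others are clean is at most $2/(m+1)$. The probability that two of the $m$ points are within $m^{-3}$ of each other is at most $1/m$. The interpolant of two clean points at distance at least $m^{-3}$ is within $3m^3\zeta$ of $Z$ on the chord. Applying (3) with $q=1/m$ yields
$$\mathbb P\big[u\text{ is clean and the selected slope errs by more than }36m^6\zeta\big]\le4/m\le\alpha/8 .$$

**All slopes.** Do this for every coordinate at each of $b=\lceil96\gamma^{-1}\ln(8(d+1)/\gamma)\rceil$ independent base points. By Chernoff bounds, except with probability $(d+1)e^{-\alpha b/24}\le\gamma/8$, at least $\alpha b/2$ base points are clean, and in each coordinate fewer than $\alpha b/4$ clean base points give an inaccurate slope.

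For every nonempty subset of base points, form an affine function. Its gradient is the coordinatewise median of their slopes, and it agrees with $Y$ at the first of them. The subset of all clean base points gives a function within $37dm^6\zeta$ of $Z$.

Select from this list using a fresh point, which is clean with probability $\alpha$. By (3) with $q=\gamma/8$, the result is within $O(d^2m^62^b\zeta/\gamma)$ of $Z$ with probability at least $\alpha-\gamma/4$. Choose $\zeta$ so small that its gradient, and $h$ times its value at $0$, have error at most $\eta$.

There are $b(1+dm)+1$ evaluations, and the final list has size at most $2^b=(d/\gamma)^{O(1/\gamma)}$. ∎

### 6.3 Proof of Lemma 3

Convexity of relative entropy gives $0\le R\le(J+1)B^2/2$. Let $\nu,\nu'$ be the distributions of consecutive rounds, and write $\nu_j=\nu*\pi_j$ and $\nu'_j=\nu'*\pi_j$. Then
$$R(\nu')-R(\nu)=\sum_js_j^2\,\mathrm{KL}(\nu_j'\|\nu_j)+\sum_js_j^2\int\ln\frac{d\nu_j}{d\pi_j}\,d(\nu'_j-\nu_j).$$
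The last sum is the derivative of $R$ at $\nu$ towards $\nu'$. It is nonnegative because $\nu'$ was feasible when $\nu$ was chosen. By Pinsker's inequality and Cauchy–Schwarz,
$$R(\nu')-R(\nu)\ge\frac1{2(J+1)}\Big(\sum_js_j\|\nu_j-\nu'_j\|_1\Big)^2. \tag{4}$$

Let $w=\min\{u_+,LB\}$, viewed as a function on $\mathbb R^d$. The function $u$ is $L$-Lipschitz and nonpositive at a surviving candidate, so $w=u_+$ on $\Theta$. By Lemma 2, $\int w\,d(\nu-\nu')\ge\Delta$.

An order statistic is 1-Lipschitz in the maximum norm. Therefore
$$\|P_sw-w\|_\infty\le s\,\mathbb E\max_{\ell\in\mathcal A}|\langle\nabla\ell,g\rangle|\le sL\kappa .$$
Since $P_{s_j}P_{\sqrt3s_j}=P_{s_{j-1}}$, we have
$$w=P_{s_0}w+\sum_{j=1}^JP_{s_j}\big(w-P_{\sqrt3s_j}w\big)+(w-P_{s_J}w).$$
Integrate against $\nu-\nu'$ and use $\|w\|_\infty\le Ls_0$ to obtain
$$\Delta\le\sqrt3L\kappa\sum_{j=0}^Js_j\|\nu_j-\nu_j'\|_1+2L\kappa s_J .$$
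The last term is at most $\Delta/2$. By (4), $R$ increases by at least $\Delta^2/(24L^2\kappa^2(J+1))$ between consecutive rounds. The bound on the range of $R$ finishes the proof. ∎

### 6.4 Proofs of Theorems 1 and 2

**Theorem 1.** Suppose all bags are sound. Pick $y_0\in\Theta$ and set $t_-=\hat f(y_0)-LB$ and $t_+=\hat f(y_0)$. For every level $t$ in this interval, $f-t\le2LB+\delta$ on $\Theta$, so Lemmas 2 and 3 apply.

If Algorithm 1 at level $t$ returns a point $y$, then $f(y)<t+8\delta$ by (B1). If it returns "empty", then $f>t$ on the net, and so $\min_\Theta f>t-\delta$. Bisection therefore maintains the bound $\min_\Theta f\ge t_--\delta$ together with a point of value at most $t_++8\delta$. Once $t_+-t_-\le\delta$, that point has error at most $10\delta$.

There are $O(\Lambda)$ levels, and each round opens $O(n\Lambda^2)$ bags. In total this is $O(n\Lambda^5J^2\kappa^2(LB/\delta)^2)$ bags, and we abort if this budget is exceeded. For a suitable $n=O(\gamma^{-2}\log(LB/(\delta\gamma\beta)))$, all these bags are sound with probability at least $1-\beta$. Each costs $n$ calls. ∎

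**Theorem 2.** Let $\delta=\epsilon/10$, and choose $\eta\le L$ with $\eta(1+B+r)\le\delta/4$. Given $y\in\Theta$, run Lemma 1 and return
$$\ell(z)=v+\langle a,z-x\rangle-\delta/4,$$
or the zero function if $\|a\|>2L$.

With probability at least $\frac12+\frac\gamma2$, decoding succeeds and $\|x-y\|\le r$. In that case, on $\Theta$, the function $\ell$ lies below the tangent plane of $f$ at $x$ and within $\delta/2$ of it. At $y$, that plane is within $\min\{2Lr,\lambda r^2/2\}\le\delta/2$ of $f(y)$. We have built a $(\delta,\gamma/2)$-cut oracle with $2L$ in place of $L$, and Theorem 1 applies. ∎

### 6.5 Proof of Theorem 3

Center $\Theta$ at the origin.

**(a)** Bound the Gaussian density by its maximum and use $\Gamma(d/2+1)\ge(d/2e)^{d/2}$. This shows that, under every $\mathcal N(\theta,\sigma^2I)$, a ball of radius $r_0$ has mass at most $(r_0\sqrt e/(\sigma\sqrt d))^d\le\rho$.

Let $H(x)=\|x\|^2/2$ for $\|x\|\le1$ and $H(x)=\|x\|-1/2$ otherwise. Let $\psi(x)=x_1(1-\|x\|^2)_+^3$. The gradient and Hessian of $\psi$ are bounded by universal constants and vanish outside the unit ball. So for a small universal $c_0>0$, both functions $H\pm c_0\psi$ are convex, 2-Lipschitz and 2-smooth. Restricting to the first axis shows that their minima over the unit ball are at most $-2c$ for a universal $c>0$.

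With $a=\min\{Lr_0,\lambda r_0^2\}$, put $f_\pm(x)=\frac a2(H\pm c_0\psi)(x/r_0)$. Both are $L$-Lipschitz and $\lambda$-smooth, and $\frac a2H(x/r_0)$ is a $(\rho,\sigma)$-corruption of both. Since $f_++f_-\ge0$, every output has error at least $ca$ for one of them.

**(b)** Let $S=\{x:\lfloor x_1/h\rfloor\text{ is even}\}$. As $h\to0$, its mass under $\mathcal N(\theta,\sigma^2I)$ tends to $1/2$ uniformly in $\theta$. For small $h$, the function equal to $Lx_1$ on $S$ and to $-Lx_1$ elsewhere is thus a $(\rho,\sigma)$-corruption of both linear functions. Every output has error at least $LB/2$ for one of them. ∎

### 6.6 Proof of Theorem 4(a)

We use the cut oracle of Section 6.4, writing $L$ for its Lipschitz bound, and assume all bags are sound. A *$D$-solver* takes a cut $\ell$ and returns a point that minimizes $f-\ell$ on $\Theta$ to within $D$. Returning an arbitrary point gives a $2LB$-solver.

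Suppose we have a $D$-solver. At a point $y$, run it on each $\ell'\in\mathcal C(y)$, and keep $\ell'$ if it passes at the returned point. All correct cuts are kept, and every kept cut satisfies $\ell'\le f+D+\delta$ on $\Theta$. Correct cuts are a majority, so the average $m_y$ of the kept cuts satisfies
$$m_y\le f+\frac{D+\delta}2\ \text{ on }\Theta,\qquad m_y(y)\ge f(y)-2\delta .$$

Given $\ell$, run $K=\lceil(2LB/\delta)^2\rceil$ steps of projected online gradient descent, using the affine loss $m_{y_t}-\ell$ at the iterate $y_t$. Its average regret is at most $2LB/\sqrt K\le\delta$. By the displayed bounds and convexity, the average iterate minimizes $f-\ell$ to within $D/2+7\delta/2$.

After $k=\lceil\log_2(2LB/\delta)\rceil$ levels of recursion we have an $8\delta$-solver, which we apply to $\ell=0$. It opens at most $(3Kn)^k$ bags. For fixed $\gamma$ and $\beta$, a bag size $n=\operatorname{polylog}(LB/\delta)$ makes them all sound with probability at least $1-\beta$. ∎

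### 6.7 Proof of Theorem 4(b)

We adapt the mean and covariance of a Gaussian search distribution, as in [16, 17]. The key fact is that the noise in the decoded gradients is dominated by the curvature of $f_\sigma$. The Gaussian Poincaré inequality and $0\preceq\nabla^2f\preceq\lambda I$ give
$$\operatorname{Cov}\big(\nabla f(y+\sigma g)\big)\preceq\sigma^2\,\mathbb E\big[\nabla^2f(y+\sigma g)^2\big]\preceq\tau\nabla^2f_\sigma(y),\qquad\tau:=\lambda\sigma^2. \tag{5}$$

Let $G=f_\sigma+2L\operatorname{dist}(\cdot,\Theta)$ and $G^*=\min_\Theta f_\sigma$, and let $\Pi$ be the projection onto $\Theta$. Then $G$ is convex and $3L$-Lipschitz, and $G(y)\ge f_\sigma(\Pi y)+L\operatorname{dist}(y,\Theta)$. Set
$$T=\frac\epsilon{8d},\qquad M=40dLB,\qquad\omega=\big(2\ln(4M/T)\big)^{-1/2}.$$
The hypothesis gives $\tau\le c_1\gamma\omega^2T$, where $c_1$ is as small as we wish if $C$ is large.

The state of the algorithm is a point $x$ and an invertible matrix $A$. Define
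$$\mu(g)=A^\top\nabla G(x+Ag),\qquad b=\mathbb E\,\mu(g),\qquad K=\mathbb E[\mu(g)g^\top].$$
By Gaussian integration by parts, $K$ is the Hessian of $w\mapsto\mathbb E\,G(x+A(w+g))$ at $0$. It is therefore symmetric, and $K\succeq A^\top\mathbb E[\nabla^2f_\sigma(x+Ag)]A$. We will keep $\|A\|\le13dB$, so that $\|\mu\|\le M$.

**Lemma 4.** *If $\|A\|\le13dB$, then in time $\operatorname{poly}(d,LB/\epsilon,\log(1/\beta'))$ one can compute $\hat b$ and a symmetric $\hat K$ such that, with probability at least $1-\beta'$,*
$$\max\{\|\hat b-b\|,\ \|\hat K-K\|\}\le\omega(T+\|K\|)/200 .$$

*Proof.* Let $\xi=c_1\gamma\omega^2T^2$. Draw $g_1,\dots,g_N$ and write $\mu_i=\mu(g_i)$. At each $x+Ag_i$, run Lemma 1 $n$ times, replacing decoded gradients of norm above $2L$ by zero. Add the known gradient of the penalty at $x+Ag_i$ and multiply by $A^\top$. This gives vectors $q_{ij}$ of norm at most $2M$.

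Let $I_i^*$ index the successful runs, and put
$$\Sigma_i=\frac1n\sum_{j\in I_i^*}(q_{ij}-\mu_i)^{\otimes2}.$$
For polynomial $N,n$ and small enough $\eta$, with high probability
$$|I_i^*|\ge k:=\lceil(\tfrac12+\tfrac\gamma4)n\rceil\ \text{ for all }i,\qquad\Big\|\frac1N\sum_i\Sigma_i\Big\|\le2\tau\|K\|+\xi .$$
For the second bound, replace decoded gradients by exact ones, at the cost of a factor 2 and an additive $2\eta^2\|A\|^2$. Then sum over all $j$, and apply (5) and Hoeffding's inequality entrywise.

We now estimate all the $\mu_i$ jointly, adapting the regret approach of [18]. Given $U\succeq0$ of trace one, choose for each $i$ a center $m_i\in\{q_{ij}\}_j$ and an index set $I_i$ of size $k$ to minimize $\langle U,Q_i\rangle$, where
$$Q_i=\frac1n\sum_{j\in I_i}(q_{ij}-m_i)^{\otimes2}.$$
This requires only sorting. One admissible choice takes $I_i\subseteq I_i^*$, with the successful vector closest to $\mu_i$ in the $U$-seminorm as center. Hence $\langle U,Q_i\rangle\le4\langle U,\Sigma_i\rangle$.

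Also $|I_i\cap I_i^*|\ge\gamma n/2$. Summing $(m_i-\mu_i)^{\otimes2}\preceq2(q_{ij}-m_i)^{\otimes2}+2(q_{ij}-\mu_i)^{\otimes2}$ over this intersection gives
$$(m_i-\mu_i)^{\otimes2}\preceq\frac4\gamma(Q_i+\Sigma_i). \tag{6}$$

Update $U$ by projected online gradient ascent with payoff $\langle U,\frac1N\sum_iQ_i\rangle$. After polynomially many iterations the average regret is at most $\xi$. The time average of $\frac1N\sum_iQ_i$ then has norm at most $4(2\tau\|K\|+\xi)+\xi$. Let $\bar m_i$ be the time average of $m_i$. By (6) and Jensen's inequality,
$$\Big\|\frac1N\sum_i(\bar m_i-\mu_i)^{\otimes2}\Big\|\le\frac{40\tau\|K\|+24\xi}\gamma\le40c_1\omega^2(T+\|K\|)^2 .$$

Let $\hat b=\frac1N\sum_i\bar m_i$, and let $\hat K$ be the symmetric part of $\frac1N\sum_i\bar m_ig_i^\top$. With high probability $\|\frac1N\sum_ig_i^{\otimes2}\|\le4$. By Cauchy–Schwarz, replacing $\bar m_i$ by $\mu_i$ then changes each estimate by at most $2\sqrt{40c_1}\,\omega(T+\|K\|)$. After this replacement the estimates are unbiased averages of independent terms with subgaussian entries. Their errors are at most $\omega T/400$ for polynomial $N$. Taking $c_1$ small finishes the proof. ∎

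**The iteration.** Start with $x\in\Theta$ and $A=(B/\sqrt d)I$, and consider the potential
$$\Phi=\mathbb E\,G(x+Ag)-G^*-T\ln|\det(A/B)| .$$
Initially $\Phi\le LB(4+\frac{\ln d}{16})$, because $Td\le LB/8$. By the symmetry of $g$,
$$\mathbb E\operatorname{dist}(x+Ag,\Theta)\ge\mathbb E\|Ag\|-B/2\ge(\|A\|-B)/2 .$$
It follows that $\Phi\ge L(\frac38\|A\|-\frac B2)$. Thus $\|A\|\le13dB$ as long as $\Phi$ does not increase.

For a unit vector $v$ and $|s|\le1/2$, consider the moves
$$x\leftarrow x+sAv\qquad\text{and}\qquad A\leftarrow A(I+svv^\top).$$
The derivatives of $\Phi$ at $s=0$ are $\langle b,v\rangle$ and $v^\top Kv-T$, respectively.

Both derivatives are $O(M)$-Lipschitz in $s$. To see this, let $\chi(t)=\mathbb E[\langle\mu,v\rangle\mid\langle g,v\rangle=t]$, so $|\chi|\le M$, and let $\phi$ be the standard normal density. The two derivatives are
$$\int\chi(t)\phi(t-s)\,dt\qquad\text{and}\qquad\int\chi(t)\frac t{(1+s)^2}\phi\Big(\frac t{1+s}\Big)dt-\frac T{1+s},$$
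and one differentiates the kernels.

At each step apply Lemma 4, and let $\varrho=\|\hat K-TI\|$. Since $\|K\|\le T+\varrho+\|\hat K-K\|$, we have $\|\hat K-K\|\le(2T+\varrho)/199$. There are three cases.

1. If $\varrho\ge T/4$, then $\|\hat K-K\|<\varrho/2$. Take a unit eigenvector $v$ of $\hat K-TI$ with eigenvalue $\pm\varrho$. Then $v^\top Kv-T$ has the same sign and magnitude at least $T/8$. Make the second move in the descent direction.
2. If $\varrho<T/4$, then $\frac T2I\preceq K\preceq2TI$, and so $\|\hat b-b\|\le3\omega T/200$. If also $\|\hat b\|\ge\omega T/10$, make the first move along $v=-\hat b/\|\hat b\|$, where $\langle b,v\rangle\le-\omega T/20$.
3. Otherwise stop and return $\Pi x$.

Take $|s|$ to be a small universal multiple of $\omega T/M$. Each move then lowers $\Phi$ by $\Omega(\omega^2T^2/M)$, so the iteration stops after polynomially many steps. Choose $\beta'$ so that all calls to Lemma 4 succeed with probability at least $1-\beta$.

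**Accuracy.** At termination $\frac T2I\preceq K\preceq2TI$ and $\|b\|\le\omega T/8$. Write an arbitrary point as $z=x+tAv$ with $t\ge0$ and $\|v\|=1$. The tangent plane of $G$ at $x+Ag$ gives
$$G(z)\ge G(x)-E(g)+t\langle\mu(g),v\rangle, \tag{7}$$
where $E(g)=G(x)-G(x+Ag)+\langle\mu(g),g\rangle\ge0$. By Jensen's inequality, $\mathbb E\,E(g)\le\operatorname{tr}K\le2Td$.

Let $w(g)=1+\operatorname{clip}_{[-1,1]}(\omega\langle g,v\rangle)$, so that $0\le w\le2$ and $\mathbb E\,w=1$. Using $\mathbb E[|g_1|\mathbf 1_{|g_1|>a}]\le e^{-a^2/2}$ for a standard normal $g_1$, we obtain
$$\mathbb E[w\langle\mu,v\rangle]\ge-\|b\|+\omega\,v^\top Kv-M\omega e^{-1/(2\omega^2)}\ge\omega T\Big(-\frac18+\frac12-\frac14\Big)>0 .$$
Multiply (7) by $w$ and take expectations. This gives $G(z)\ge G(x)-4Td=G(x)-\epsilon/2$ for every $z$. Therefore
$$f(\Pi x)\le f_\sigma(\Pi x)\le G(x)\le G^*+\frac\epsilon2\le\min_\Theta f+\frac{\lambda\sigma^2d}2+\frac\epsilon2\le\min_\Theta f+\epsilon .\qquad∎$$
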